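# Causal loop detection and compatibility with space-time are undecidable, already for two measured variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affects relations record which interventions in a causal model can be used to signal. Vilasini and Colbeck identified ten patterns of these relations that certify a causal loop. They asked for necessary and sufficient conditions for a loop, and for a non-trivial space-time embedding without superluminal signalling. Here we show that both questions are undecidable when the data are a partial list of present and absent conditional affects relations between variables of unspecified finite cardinality. This holds even if only two variables are ever measured, at most two nodes are intervened on at a time, and the list is known to come from a classical model. We count conditional distributions as equal only if they have the same domain, and show that undecidability does not depend on this convention for models obeying a standard support condition. If the absent relations are unconditional, loop detection has an explicit criterion and is coNP-complete, so the number two of measured variables is optimal. Finally, for lists that only say that certain single nodes affect certain sets, non-trivial embeddability in some partial order is decidable in polynomial time, while in (1+1)-dimensional Minkowski space-time it is NP-complete.

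## I. Introduction

Causal models relate the results of interventions to a graph of causal influences [1]. In a fine-tuned model, an influence need not allow any signalling, which makes it difficult to infer the graph. Vilasini and Colbeck [2] developed a framework for this situation that allows cycles and non-classical latent causes. Signalling is described by *affects relations*, and relations that no acyclic model can explain form an *affects causal loop* (ACL). Some ACLs can be placed in (1+1)-dimensional Minkowski space-time without superluminal signalling [3].

Two characterisation problems were raised in [2, Section VI]: which sets of affects relations are ACLs, and which admit a non-trivial compatible space-time embedding? Ten types of ACL were described there, along with a loop belonging to none of them. Grothus [4] then gave a complete graphical test for the loops certified by relations known to be present. Grothus and Vilasini [5] recently proved that no ACL has a non-degenerate compatible embedding in a conical space-time, such as Minkowski space-time with at least two spatial dimensions.

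The *absence* of signalling is also informative. Knowledge of absent relations is part of the framework [2, Remark V.3], and particular absences have been used to infer causation [4, 6]. One might hope that further rules of this kind would lead to a full characterisation. We show that they cannot.

The closest undecidability results concern implication between conditional independences [7, 8], and need an unbounded number of jointly distributed variables. Our proof uses only pairs of variables, observed under many interventions. It borrows three ideas. The encoding of the infinite Post correspondence problem by affine contractions is found in [9, 10]. Adding quadratic coordinates is familiar from probabilistic automata [11] and polyhedral invariants [12]. The monotonicity of Hellinger transforms under channels is a standard tool for comparing statistical experiments [13]. The main work is to realise the resulting dynamics exactly, with finite distributions constrained only by absent affects relations.

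**Summary of contributions.** Sections II and III give the definitions and a motivating example. Throughout, alphabets are finite but unspecified, and unlisted relations are unknown.

- In Section IV A we prove that it is undecidable whether a list of present and absent relations is an ACL, even with two measured variables. The ACLs are not recursively enumerable, so no effectively generated catalogue of loop types covers them all.
- In Section IV B we characterise the ACLs whose absent relations are unconditional, and prove that recognising them is coNP-complete.
- In Section V we prove that it is undecidable whether a list arises from a model with a non-trivial compatible embedding, in Minkowski space-time of any fixed dimension or in an arbitrary partial order. For lists of present relations of the form "node $x$ affects set $Y$", we give a polynomial-time criterion for arbitrary partial orders and prove NP-completeness in (1+1) dimensions.

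The longer proofs are in the appendix.

## II. Preliminaries: Affects relations and embeddings

We work in the framework of [2]. A causal model has a directed graph with a finite set $V$ of observed nodes, and possibly classical, quantum or post-quantum latent nodes. The observed nodes are random variables with finite alphabets. Each intervention $\mathrm{do}(z)$ on a set $Z\subseteq V$ gives a distribution $P(\cdot\,|\,\mathrm{do}(z))$ of the other observed nodes, linked to the graph by d-separation. The model is *strictly positive* if all these distributions have full support. We write $XZ$ for $X\cup Z$.

**Definition II.1** (Affects relation [2]). Let $X,Y,Z,W\subseteq V$ be pairwise disjoint, with $X,Y$ non-empty. Then $X$ *affects* $Y$ *given* $\{\mathrm{do}(Z),W\}$ if, for some $x,z$,
$$P(Y\,|\,W,\mathrm{do}(x,z))\neq P(Y\,|\,W,\mathrm{do}(z)).$$
Empty arguments are omitted. The relation is *unconditional* if $W=\emptyset$. It is *irreducible* if every non-empty $X'\subseteq X$ affects $Y$ given $\{\mathrm{do}(XZ\setminus X'),W\}$.

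We call the nodes in $YW$ *measured*. Two conditional distributions count as equal if they are defined for the same values of $W$ and agree on them. Equalities can then be chained, as they are in [2]. Remark IV.1 treats the other natural convention.

A space-time is a partially ordered set $\mathcal T$, and an embedding gives each observed node a location in $\mathcal T$. Let $\overline{\mathcal F}(Y)$ be the set of points at or after the location of every node in $Y$. A model is *compatible* with an embedding if $\overline{\mathcal F}(YZW)\subseteq\overline{\mathcal F}(X)$ for each of its irreducible relations. The embedding is *non-trivial* if nodes $x,y$ have different locations whenever $x$ affects $y$.

We use the following known facts.

- **(F1)** If $X$ affects $Y$ given $\mathrm{do}(Z)$, there is a directed path from a node of $X$ to a node of $Y$ [2, Lemma IV.3].
- **(F2)** If $X$ affects $Y$ given $\{\mathrm{do}(Z),W\}$, then $X$ affects $YW$ given $\mathrm{do}(Z)$ [2, Lemma IV.8].
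- **(F3)** A model in which two nodes affect each other has no non-trivial compatible embedding. An acyclic model has one, obtained by placing its nodes in causal order along a chain [2, Lemmas VI.1 and VI.2 and their proofs].
- **(F4)** Discrete structural equations satisfy d-separation if the equations of every subset of nodes are uniquely solvable [14].

Each classical model below is given by structural equations with one latent variable $\Lambda$, and has acyclic dependences once $\Lambda$ is fixed. This remains true under interventions, so (F4) makes it a causal model in the sense of [2].

**Definition II.2** (Lists). A *list* is a finite collection of affects relations, each marked *present* or *absent*. A model *realises* the list if all the present relations hold and none of the absent ones do. The list is an *ACL* if no acyclic model realises it. It is *embeddable* in $\mathcal T$ if some model realising it has a non-trivial compatible embedding in $\mathcal T$.

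## III. Motivation for analysing absent relations

**Example III.1.** Let $\mathscr L_0$ be the following list.

- Present: $A$ affects $B$.
- Present: $X_1$ affects $A$ given $\mathrm{do}(B)$.
- Absent: $B$ affects $A$ given $\mathrm{do}(X_1)$.

It is realised by a chain $X_1\to A\to B$. Suppose we also learn that $X_1$ does not affect $A$. Then, for all $x_1,b$,
$$P(A\,|\,\mathrm{do}(x_1,b))=P(A\,|\,\mathrm{do}(x_1))=P(A).$$
By the second present relation, $P(A\,|\,\mathrm{do}(b))$ differs from this for some $b$. Hence $A$ and $B$ affect each other, and by (F1) the graph is cyclic.

To detect loops we must therefore know when one absence follows from others.

The results of [7, 8] do not apply directly, because affects relations cannot express conditional independence. In a strictly positive classical model, we can give each node an extra component supplied by a new latent variable with any strictly positive joint distribution. This can destroy all conditional independences while preserving every affects relation.

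We use a different property. If two distributions of $(A,B)$ share $P(B|A)$, their ratio depends only on $A$. By combining such statements, we will impose multiplicative identities between distributions and also require that one channel maps several given inputs to given outputs. Repeated use of finitely many channels then has consequences along an infinite tree.

## IV. The results, Part 1: Causality

### A. Undecidability of loop detection

An instance $\Pi$ of the *infinite Post correspondence problem* is a finite set of pairs $(\beta_k,\gamma_k)$ of non-empty words over two letters. A solution is an infinite sequence $k_1k_2\ldots$ with $\beta_{k_1}\beta_{k_2}\cdots=\gamma_{k_1}\gamma_{k_2}\cdots$. It is undecidable whether a solution exists [15, 16].

**Theorem IV.1.** *From $\Pi$ one can compute a list $\mathscr L_\Pi$ on nodes $A,B,X_1,\dots,X_N$, consisting of $\mathscr L_0$ and further absent relations. Only $A$ and $B$ are measured, every relation has $|X|=1$ and $|Z|\le1$, and the following hold.*

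1. *$\mathscr L_\Pi$ is realised by a strictly positive cyclic classical model.*
2. *If $\Pi$ has a solution, then $A$ and $B$ affect each other in every causal model realising $\mathscr L_\Pi$.*
3. *If $\Pi$ has no solution, then $\mathscr L_\Pi$ is realised by a strictly positive acyclic classical model.*

The proof uses four lemmas. The first, proven in Appendix A.1, replaces words by matrices. Stochastic matrices, also called channels, have columns summing to one. For a word $w=k_1\ldots k_j$ we write $M_w=M_{k_1}\cdots M_{k_j}$. Vector inequalities are entrywise, and $e_i$ denotes a standard basis vector.

**Lemma IV.1.** *From $\Pi$ one can compute finitely many invertible rational stochastic $9\times9$ matrices $M_k$ and a rational probability vector $\alpha^*$ such that:*

1. *If $\Pi$ has a solution, $\alpha^*$ is a convex combination of points of the form $\lim_j M_{w_j}e_1$ with $|w_j|\to\infty$.*
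2. *Otherwise, there are $\xi\in\mathbb R^9$ and $L\ge1$ such that $\xi\cdot\alpha^*<0$ and $M_w^{\mathsf T}\xi>0$ whenever $|w|=L$.*

Let $\operatorname{osc}x=\max_ix_i-\min_ix_i$, and choose a rational $\lambda\in(0,1)$ with
$$\lambda\operatorname{osc}(M_k^{-\mathsf T}e_i)<1\quad\text{for all }k,i.\tag{1}$$
We now define a system of equations $\Sigma_\Pi$. Its unknowns are two finite sets $\mathsf A,\mathsf B$ and the following objects, where $i=1,\dots,9$:

- positive vectors $m_i,v_{ki}$ and positive probability vectors $p,q$ on $\mathsf A$;
- positive vectors $n_{ki},y_{ki}$ and positive probability vectors $\mu_k',\mu_k''$ on $\mathsf B$;
- channels $T_k$ from $\mathsf A$ to $\mathsf B$, and $T_k'$ from $\mathsf B$ to $\mathsf A$.

Products and powers of vectors are pointwise, and $|v|$ is the sum of the entries of $v$. Put $m^\alpha=\prod_im_i^{\alpha_i}$ and $\mu_k=\sqrt{\mu_k'\mu_k''}$. The equations are
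$$T_kv_{ki}=y_{ki},\qquad T_k'n_{ki}=m_i,\tag{2}$$
$$v_{ki}=m^{M_ke_i},\qquad y_{ki}=\mu_k^{1-\lambda}n_{ki}^{\lambda},\qquad m^{\alpha^*}=p^2/q.\tag{3}$$

**Lemma IV.2.** *If $\Pi$ has a solution, every solution of $\Sigma_\Pi$ has $p=q$. Otherwise, $\Sigma_\Pi$ has a solution with $p\ne q$ and strictly positive channels.*

*Proof of the first statement.* Let $F(\alpha)=|m^\alpha|$, a continuous convex function. For a channel $T$, positive vectors $u_i$ and a probability vector $\alpha$, Hölder's inequality gives $T(\prod_iu_i^{\alpha_i})\le\prod_i(Tu_i)^{\alpha_i}$. Summing the entries,
$$\Big|\prod_iu_i^{\alpha_i}\Big|\le\Big|\prod_i(Tu_i)^{\alpha_i}\Big|.\tag{4}$$
Also $|\mu_k|\le1$ by the Cauchy–Schwarz inequality. Write $n_k^\alpha=\prod_in_{ki}^{\alpha_i}$. Applying (4) to $T_k$, then Hölder's inequality, then (4) to $T_k'$, we obtain
$$F(M_k\alpha)=\Big|\prod_iv_{ki}^{\alpha_i}\Big|\le\big|\mu_k^{1-\lambda}(n_k^\alpha)^\lambda\big|\le|n_k^\alpha|^\lambda\le F(\alpha)^\lambda .$$
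Hence $F(M_we_1)\le F(e_1)^{\lambda^{|w|}}$, and the right-hand side tends to one as $|w|\to\infty$. By Lemma IV.1, $F(\alpha^*)\le1$. The last equation of (3) gives $F(\alpha^*)=1+|(p-q)^2/q|$, so $p=q$. ∎

The second statement is proven in Appendix A.2. The next lemma, proven in Appendix A.3, expresses $\Sigma_\Pi$ using only two random variables.

**Lemma IV.3.** *One can compute $N$ and a finite set $\mathscr S$ of statements about distributions $P_0,\dots,P_N$ of $(A,B)$, each of one of the forms*
$$P_i(A)=P_j(A),\quad P_i(B)=P_j(B),\quad P_i(B|A)=P_j(B|A),\quad P_i(A|B)=P_j(A|B),$$
*such that:*

1. *Every family satisfying $\mathscr S$ gives a solution of $\Sigma_\Pi$ in which $q$ and $p$ are $P_0(A)$ and $P_1(A)$, restricted to their common support.*
2. *Every solution of $\Sigma_\Pi$ with $p\ne q$ and strictly positive channels gives a strictly positive family satisfying $\mathscr S$ with $P_0(A)\ne P_1(A)$.*

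Finally, we need interventions that select prescribed distributions.

**Lemma IV.4.** *For $S\subseteq\{1,\dots,N\}$, let $Q_S$ be strictly positive distributions on a common finite set. There are nodes $X_i$, each a function of $\Lambda$, and a function $O$ of $\Lambda,X_1,\dots,X_N$ with the following property. Under any intervention on $\{X_i:i\in S\}$, the variable $O$ has distribution $Q_S$, and the remaining $X_i$ are uniform, mutually independent and independent of $O$.*

*Proof.* Let $\Lambda$ have independent components: $\Lambda_i$, uniform on $h$ values, and $\Lambda_U$, with distribution $R_U$, for each $U\subseteq\{1,\dots,N\}$. Set $X_i=\Lambda_i$, and $O=\Lambda_U$ for $U=\{i:X_i\ne\Lambda_i\}$. The independence claims are immediate. We need
$$Q_S=\sum_{U\subseteq S}(1-1/h)^{|U|}(1/h)^{|S\setminus U|}R_U .$$
The coefficient matrix has row sums one and tends to the identity as $h\to\infty$. For large $h$, the solution therefore consists of strictly positive probability distributions. ∎

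*Proof of Theorem IV.1.* Start from $\mathscr L_0$. For each statement $P_i(Y|W)=P_j(Y|W)$ of $\mathscr S$ with $i<j$, mark the following relations absent:

- if $i=0$: $X_j$ affects $Y$ given $W$;
- if $i>0$: $X_j$ affects $Y$ given $\{\mathrm{do}(X_i),W\}$, and $X_i$ affects $Y$ given $\{\mathrm{do}(X_j),W\}$.

*Part 1.* Let $\Lambda$ consist of independent uniform bits $\Lambda_0,\dots,\Lambda_N,\Lambda_A,\Lambda_B$. Set $X_i=\Lambda_i$ and
$$A=\begin{cases}X_1\oplus\Lambda_1&\text{if }\Lambda_0=0\text{ and }B\ne\Lambda_B,\\ \Lambda_A&\text{otherwise,}\end{cases}\qquad B=\begin{cases}0&\text{if }\Lambda_0=1\text{ and }A\ne\Lambda_A,\\ \Lambda_B&\text{otherwise.}\end{cases}$$
The model is strictly positive. If neither $A$ nor $B$ is intervened on, then $(A,B)=(\Lambda_A,\Lambda_B)$, so all the added relations are absent. Moreover,
$$P(B=1|\mathrm{do}(a))=P(A=1|\mathrm{do}(b))=\tfrac38,\qquad P(A=1|\mathrm{do}(x_1,b))=\tfrac12 .$$
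Thus the model also realises $\mathscr L_0$.

*Part 2.* Take a model realising $\mathscr L_\Pi$ and any values $x_1,\dots,x_N$. The distributions $P_0=P(AB)$ and $P_i=P(AB|\mathrm{do}(x_i))$ satisfy $\mathscr S$. By Lemmas IV.2 and IV.3, $P(A|\mathrm{do}(x_1))=P(A)$. Since $x_1$ was arbitrary, $X_1$ does not affect $A$, and Example III.1 applies.

*Part 3.* Lemmas IV.2 and IV.3 give a strictly positive family satisfying $\mathscr S$ with $P_0(A)\ne P_1(A)$. Apply Lemma IV.4 with $Q_\emptyset=P_0$ and $Q_S=P_{\min S}$ for $S\neq\emptyset$, and write $O=(A^*,B^*)$. Set $A=A^*$. Set $B=B^*$ if $A=A^*$, and otherwise let $B$ take a fixed value $b_0$. This model is acyclic and strictly positive.

For $0<i<j$, both $\mathrm{do}(x_i)$ and $\mathrm{do}(x_i,x_j)$ produce $P_i$, while $\mathrm{do}(x_j)$ produces $P_j$. With no intervention we get $P_0$. So the added relations are absent. Intervening on $A$ increases the probability of $b_0$, so $A$ affects $B$. Intervening on $B$ has no effect on $A$, and the other two entries of $\mathscr L_0$ follow from this and $P_0(A)\ne P_1(A)$. ∎

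**Corollary IV.1.** *The set of ACLs is undecidable and is not recursively enumerable, even when restricted to the lists $\mathscr L_\Pi$. No computable function of a list bounds the observed alphabets needed to realise it acyclically, when this is possible.*

*Proof.* By Theorem IV.1 and (F1), $\mathscr L_\Pi$ is an ACL exactly when $\Pi$ has a solution. The instances without a solution are recursively enumerable by König's lemma. By undecidability, those with a solution are not.

By Example III.1, an acyclic realisation of $\mathscr L_\Pi$ gives a family satisfying $\mathscr S$ with $P_0(A)\ne P_1(A)$. Such a family exists exactly when $\Pi$ has no solution. For bounded alphabets, its existence is a first-order statement about real numbers and is decidable [17]. A computable bound would therefore decide $\Pi$. ∎

**Remark IV.1** (Events of probability zero). One could instead compare two conditional distributions only where both are defined. Undecidability persists for models obeying the support condition
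$$P(x,y\,|\,\mathrm{do}(z))>0\ \Longrightarrow\ P(y\,|\,\mathrm{do}(x,z))>0.\tag{5}$$
All strictly positive models obey (5). So do the acyclic classical, quantum and post-quantum models of [18]: there, the right-hand probability is a sum over the discarded outcomes at $X$, and the left-hand one is a term of that sum.

To adapt the proof, add nodes $X_0,X_1',\dots,X_N'$. For each $i\ge1$, mark three further relations absent:

- $X_i'$ affects $AB$ given $\mathrm{do}(X_i)$;
- $X_i$ affects $AB$ given $\mathrm{do}(X_i')$;
- $X_0X_i$ affects $AB$.

The first two make $P_i$ independent of $x_i$, so (5) gives $\operatorname{supp}P_0\subseteq\operatorname{supp}P_i$. The third, together with (5) for $X=X_0$ and $Z=X_i$, gives the reverse inclusion. For distinct $i,j\geq1$ and $w$ with $P_i(w)>0$, condition (5) provides $x_j$ with $P(w|\mathrm{do}(x_i,x_j))>0$. The equalities used in part 2 can therefore still be chained.

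Part 1 is unchanged. In part 3, take $Q_S=P_0$ if $S$ is empty or contains $X_0$. Otherwise take $Q_S=P_i$, where $i$ is least such that $S$ contains $X_i$ or $X_i'$.

### B. Unconditional absent relations

Galles and Pearl [19] observed that a closely related notion of unconditional irrelevance obeys very few laws. Correspondingly, the unconditional case of our problem has a simple solution.

Fix a list whose absent relations are unconditional, and a linear order $<$ on $V$. For non-empty $R\subseteq V$ and $S\subseteq V\setminus R$, put $S_R=\{v\in S:v<\max R\}$. Let $\approx_R$ be the smallest equivalence relation on the subsets of $V\setminus R$ such that:

- $S\approx_RS_R$ for every $S$;
- $Z\approx_RXZ$ whenever "$X$ affects $Y$ given $\mathrm{do}(Z)$" is marked absent and $R\subseteq Y$.

**Theorem IV.2.** *A list whose absent relations are unconditional has an acyclic realisation if and only if, for some linear order, $Z\not\approx_{YW}XZ$ for every present relation "$X$ affects $Y$ given $\{\mathrm{do}(Z),W\}$". The realisation can then be chosen classical and strictly positive. Deciding whether such a list is an ACL is coNP-complete.*

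The proof is in Appendix A.4. With only one measured node, every relation is unconditional. Two measured nodes are therefore necessary for undecidability.

## V. The results, Part 2: Space-time

**Corollary V.1.** *For every $d\ge1$, it is undecidable whether a list with two measured nodes is embeddable in $(d+1)$-dimensional Minkowski space-time. It is also undecidable whether it is embeddable in some partial order.*

*Proof.* Apply (F3) to Theorem IV.1. If $\Pi$ has a solution, $\mathscr L_\Pi$ is embeddable in no partial order. Otherwise it is embeddable along a time-like line. ∎

For the embedding problem, some difficulty remains without absent relations. Call a list *elementary* if it is non-empty and consists of present relations "$x$ affects $Y$", where $x$ is a single node. These are automatically irreducible. The next lemma is proven in Appendix A.5.

**Lemma V.1.** *Every elementary list is realised by a classical model in which $X$ affects $Y'$ given $\mathrm{do}(Z)$ exactly when some listed relation "$x$ affects $Y$" has $x\in X$ and $Y\subseteq Y'$. The list is embeddable in $\mathcal T$ if and only if its nodes can be located so that:*

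1. *$\overline{\mathcal F}(Y)\subseteq\overline{\mathcal F}(x)$ for each listed relation "$x$ affects $Y$";*
2. *$x$ and $y$ have different locations for each listed relation "$x$ affects $\{y\}$".*

Call $S\subseteq V$ *closed* if $Y\subseteq S$ implies $x\in S$ for each listed relation "$x$ affects $Y$". Let $\operatorname{cl}(x)$ be the smallest closed set containing $x$.

**Theorem V.1.** *For elementary lists, the following hold.*

1. *A list is embeddable in some partial order if and only if no listed relation "$x$ affects $\{y\}$" has $y\in\operatorname{cl}(x)$. This can be checked in polynomial time.*
2. *Embeddability in (1+1)-dimensional Minkowski space-time is NP-complete.*

*Proof. Part 1.* For locations as in Lemma V.1, the nodes located at or before $x$ form a closed set. So $y\in\operatorname{cl}(x)$ puts $y$ at or before $x$, whereas "$x$ affects $\{y\}$" puts it strictly after $x$.

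Conversely, order the closed sets by inclusion and locate $x$ at $\operatorname{cl}(x)$. Then $\overline{\mathcal F}(Y)$ consists of the closed sets containing $Y$, which gives condition 1 of the lemma. Condition 2 follows from the hypothesis. Each closure is computed by adding at most $|V|$ nodes.

*Part 2.* In light-cone coordinates $\ell_1,\ell_2$, condition 1 reads
$$\ell_h(x)\le\max\ell_h(Y),\qquad h=1,2.$$
Only the ordering of the coordinates matters, so the problem is in NP.

For hardness we use set splitting, which is NP-complete [20]. The input is a family of subsets $C$ of $\{z_1,\dots,z_n\}$, and the task is to colour the $z_i$ with two colours so that every $C$ contains both.

A *test* $(s;C_1,\dots,C_r)$ consists of a new node $b$, the relation "$s$ affects $\{b\}$", and the relations "$b$ affects $\{s\}\cup C_j$" for all $j$. Any admissible locations have $\ell_h(s)<\ell_h(b)$ for some $h$. For this $h$,
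$$\ell_h(s)<\max\ell_h(C_j)\quad\text{for all }j,$$
and we say that the test is passed in coordinate $h$. Take further nodes $o,t_1,t_2$, and for all $i$ and $C$ include the tests
$$(t_1;\{o\},\{t_2\}),\quad(t_2;\{o\},\{t_1\}),\quad(z_i;\{o\}),\quad(o;\{t_1\},C),\quad(o;\{t_2\},C).$$

Suppose the list is embeddable. The first two tests are passed in different coordinates, so by symmetry we may assume $\ell_2(t_1)<\ell_2(o)$ and $\ell_1(t_2)<\ell_1(o)$. Then $(o;\{t_h\},C)$ must be passed in coordinate $h$. Thus $C$ contains $z,z'$ with $\ell_1(z)>\ell_1(o)$ and $\ell_2(z')>\ell_2(o)$. The test $(z';\{o\})$ forces $\ell_1(z')<\ell_1(o)$. Colouring $z_i$ according to whether $\ell_1(z_i)>\ell_1(o)$ therefore splits every $C$.

Conversely, given a splitting, put $o$ at $(0,0)$, $t_1$ at $(1,-1)$ and $t_2$ at $(-1,1)$. Put $z_i$ at $\pm(i+1,-i-1)$ according to its colour. Every test is then passed in some coordinate $h$. Locate its node $b$ by increasing the $h$-th coordinate of $s$ by an amount in $(0,1)$, using different amounts for different tests. Both conditions of Lemma V.1 hold. ∎

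This last embedding gives all nodes distinct locations. Hence part 2 also holds if embeddings are required to be non-degenerate.

## VI. Relation to previous completeness and no-go results

For unknown cardinalities, the causal inference rules used in [5] are complete in the sense of [4]. Corollary IV.1 shows that this cannot extend to lists that also record arbitrary absent conditional relations. Any sound, effectively generated system of inference rules fails to derive the loop in some $\mathscr L_\Pi$ that is an ACL.

Our results do not conflict with the no-go theorem of [5]. The two present relations of $\mathscr L_\Pi$ are compatible with a time-like chain $X_1\prec A\prec B$. When the list is an ACL, however, every realisation also has the unlisted relation "$B$ affects $A$", which signals to the past. It is undecidable whether the list forces this further relation.

Finally, [2, Remark V.2] shows that present conditional relations can be replaced by unconditional ones when checking a given embedding. By Corollary IV.1 and Theorem IV.2, no computable replacement of absent conditional relations by unconditional ones preserves the property of being an ACL.

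## VII. Summary and conclusions

For partial lists of present and absent conditional affects relations, neither characterisation problem of [2] has an algorithmic solution. The obstruction already occurs for the simplest kind of loop, in which two variables affect each other, and no other variable needs to be measured.

The result does not depend on whether latent causes are classical, quantum or post-quantum. Each list $\mathscr L_\Pi$ either has a classical acyclic explanation or has no acyclic explanation in the framework at all. Theorems IV.2 and V.1 give exact criteria in two restricted settings, and show that the problems can be computationally hard even there.

## VIII. Open questions

*Fixed alphabets:* Our acyclic models need alphabets with no computable bound. What is the complexity of loop detection for binary variables? Whether fixed cardinalities allow stronger inference rules is also asked in [5].

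*Zeroth-order relations:* Theorem IV.1 uses relations with $|Z|=1$. We do not know whether loop detection is decidable when every listed relation has $Z=\emptyset$.

*Models violating the support condition:* We have not treated the case in which conditionals are compared only where both are defined and models violating (5) are also admitted.

## Appendix A: Proofs

### A.1. Proof of Lemma IV.1

Write the words of $\Pi$ with the digits 4 and 6, and add the two pairs $(0,0)$ and $(9,9)$. Let $k$ range over all these pairs. In decimal notation, define
$$\phi_k(x,y)=\big(0.\beta_k+10^{-|\beta_k|}x,\ \ 0.\gamma_k+10^{-|\gamma_k|}y\big).$$
Since $0.\beta_k,0.\gamma_k\le0.9$, each $\phi_k$ maps the triangle $\{x,y\ge0,\ x+y\le2\}$ into itself. Let $\pi(z)\in\mathbb R^3$ be the barycentric coordinates of $z$ in this triangle. Then $\pi(\phi_k(z))=E_k\pi(z)$ for an invertible rational stochastic matrix $E_k$. Put
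$$M_k=E_k\otimes E_k,\qquad\Phi(z)=\pi(z)\otimes\pi(z),\qquad\alpha^*=\tfrac15\Phi(0,0)+\tfrac35\Phi(\tfrac12,\tfrac12)+\tfrac15\Phi(1,1).$$

Each infinite sequence $k_1k_2\ldots$ defines a point $z=(0.\beta_{k_1}\beta_{k_2}\ldots,\ 0.\gamma_{k_1}\gamma_{k_2}\ldots)$. These points form a compact set $\Gamma$ containing $(0,0)$ and $(1,1)$. For $w=k_1\ldots k_j$, the image of the triangle under $\phi_{k_1}\circ\dots\circ\phi_{k_j}$ contains $z$ and has diameter $O(10^{-j})$. The columns of $M_w$ are the vectors $\pi(z')\otimes\pi(z'')$, where $z',z''$ are vertices of this image. Hence, uniformly in the sequence,
$$M_we_i=\Phi(z)+O(10^{-j})\quad\text{for all }i.\tag{6}$$

*Part 1.* A solution gives a point $(s,s)\in\Gamma$ with $4/9\le s\le2/3$. Give the numbers $0,s,1$ the positive weights
$$\frac12-\frac3{20s},\qquad\frac3{20s(1-s)},\qquad\frac12-\frac3{20(1-s)}.$$
These sum to one, and the averages of $x$ and $x(1-x)$ are $1/2$ and $3/20$. The same holds for the weights $\frac15,\frac35,\frac15$ on $0,\frac12,1$. Since $\Phi(x,x)$ is quadratic in $x$, the vector $\alpha^*$ is a convex combination of $\Phi(0,0)$, $\Phi(s,s)$ and $\Phi(1,1)$. By (6), these are limits of the required form.

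*Part 2.* Suppose $\Pi$ has no solution, and let $(x,x)\in\Gamma$. No two of the digits $0,4,6,9$ differ by one, so the two decimal expansions of $x$ agree digit by digit. The defining sequence must contain an added pair, as otherwise it would solve $\Pi$. The first digit 0 or 9 occurs at the same position in both expansions. So if any original pairs preceded the first added pair, they would spell equal words, and repeating them would solve $\Pi$. The sequence therefore begins with an added pair, and $|x-\frac12|\ge0.4$.

It follows that $x\ne y$ on the compact part of $\Gamma$ where $(x-\frac12)^2\le\frac18$. For large $\kappa$, the polynomial
$$\kappa(x-y)^2+(x-\tfrac12)^2-\tfrac18$$
thus has a positive minimum on $\Gamma$. Being quadratic, it equals $\xi\cdot\Phi(x,y)$ for some $\xi$. We have $\xi\cdot\alpha^*=\frac1{10}-\frac18<0$, and (6) gives $M_w^{\mathsf T}\xi>0$ for all sufficiently long $w$. ∎

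### A.2. Proof of the second statement of Lemma IV.2

Take $\xi$ and $L$ from Lemma IV.1. Let $\mathbf 1$ be the all-ones vector, so that $M_k^{\mathsf T}\mathbf 1=\mathbf 1$.

**Step 1: The alphabet.** Let $\mathsf A$ consist of the words $w$ of length at most $L$, the pairs $(k,i)$, and a symbol $\infty$. Assign them the following vectors in $\mathbb R^9$:
$$x(w)=\lambda^{-|w|}\big(M_w^{\mathsf T}\xi-\epsilon|w|\mathbf 1\big),\qquad x(k,i)=H\mathbf 1-R\,M_k^{-\mathsf T}e_i,\qquad x(\infty)=\epsilon'\mathbf 1.$$
The constants are chosen in order:

- $\epsilon>0$ so that $x(w)>0$ when $|w|=L$;
- $R>\lambda\max_w\operatorname{osc}x(w)$;
- $H$ so that all $x(k,i)>0$;
- $\epsilon'>0$ below all entries of the $x(k,i)$ and of the $x(w)$ with $|w|=L$.

Put $\sigma_k(w)=wk$ if $|w|<L$, and $\sigma_k(a)=\infty$ for all other $a\in\mathsf A$. Then
$$M_k^{\mathsf T}x(a)>\lambda\,x(\sigma_k(a))\quad\text{for all }a.\tag{7}$$
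Indeed, if $a=w$ with $|w|<L$, the difference is $\lambda^{-|w|}\epsilon\mathbf 1$. Otherwise the left-hand side is at least $\epsilon'\mathbf 1$.

By (1) and the choice of $R$, we have $\lambda\operatorname{osc}x(a)<R$ for all $a$. Consequently,
$$M_k^{\mathsf T}x(k,i)-\lambda x(a)=H\mathbf 1-Re_i-\lambda x(a)\ \text{ has its unique smallest entry at }i.\tag{8}$$

**Step 2: The vectors on $\mathsf A$.** For a parameter $t>0$, set
$$m_i(a)=e^{-tx_i(a)},\qquad v_{ki}(a)=e^{-t(M_k^{\mathsf T}x(a))_i}.$$
Then $v_{ki}=m^{M_ke_i}$. The vector $m^{\alpha^*}$ exceeds one at the empty word and is less than one at $\infty$. By the intermediate value theorem, some positive probability vector $q$ has $|\sqrt{m^{\alpha^*}q}|=1$. Put $p=\sqrt{m^{\alpha^*}q}$. Then $m^{\alpha^*}=p^2/q$ and $p\ne q$.

**Step 3: The channels $T_k'$.** Let $\mathsf B=\mathsf A\times\{0,1\}$ and $c=1/(2|\mathsf A|)$. Fix $k$ and drop it from the subscripts. Let $J$ be the channel on $\mathsf A$ that replaces its input by a uniformly random letter with probability $\eta\in[0,1)$. It is invertible. Define
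$$n_i(a,1)=c^{1-1/\lambda}\big((Jv_i)(a)\big)^{1/\lambda},\qquad n_i(a,0)=(J^{-1}m_i)(a)-\sum_{a':\,\sigma(a')=a}n_i(a',1).$$
Let $T'$ send $(a,0)$ to $a$ and $(a,1)$ to $\sigma(a)$, and then apply $J$. By construction, $T'n_i=m_i$.

First take $\eta=0$ and let $t\to\infty$. By (7), $n_i(a,0)/m_i(a)\to1$, so all $n_i$ are eventually positive. Regard $v(a')=(v_j(a'))_j$ and $n(a,0)^\lambda=(n_j(a,0)^\lambda)_j$ as vectors in $\mathbb R^9$. For $a'=(k,i)$, divide $v(a')$ entrywise by $n(a,0)^\lambda$, and rescale so that the $i$-th entry is one. By (8), the result tends to $e_i$.

For large $t$, these nine vectors therefore form a basis in which $\mathbf 1$ has positive coordinates. So $n(a,0)^\lambda$ lies in the interior of the cone generated by the $v(a')$, $a'\in\mathsf A$. Fix $t$ large enough for all $k$ and $a$. Then fix $\eta>0$ so small that this property and the positivity of the $n_i$ persist. Now $T'$ is strictly positive.

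**Step 4: The channels $T_k$.** An interior point of a finitely generated cone is a strictly positive combination of all the generators. So there are $G(a,a')>0$ with
$$n_i(a,0)^\lambda=\sum_{a'}G(a,a')v_i(a')\quad\text{for all }i.$$
For $\delta>0$, put
$$T(a,0\,|\,a')=\delta\,G(a,a'),\qquad T(a,1\,|\,a')=\theta(a)J(a|a').$$
Since $J$ is invertible, a unique $\theta$ makes the columns of $T$ sum to one, and $\theta(a)\to1$ as $\delta\to0$. For small $\delta$, $T$ is thus a strictly positive channel. The vectors $y_i=Tv_i$ satisfy $y_i=\mu^{1-\lambda}n_i^\lambda$, where
$$\mu(a,0)=\delta^{1/(1-\lambda)},\qquad\mu(a,1)=c\,\theta(a)^{1/(1-\lambda)}.$$
As $\delta\to0$ we have $|\mu|\to\frac12$, so we may assume $|\mu|<1$.

It remains to write $\mu=\sqrt{\mu'\mu''}$. As a function of a positive vector $g$, the product $|\mu g|\,|\mu/g|$ is continuous, is less than one for constant $g$, and is unbounded. Choose $g$ for which it equals one, scaled so that $|\mu g|=1$. Then take $\mu'=\mu g$ and $\mu''=\mu/g$. ∎

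### A.3. Proof of Lemma IV.3

We call the distributions $P_0,\dots,P_N$ the *members* of the family. If two members share $P(B|A)$, they have the same support, and on it their ratio equals the ratio of their $A$-marginals. The analogous statement holds for $P(A|B)$.

Steps 1 and 2 impose identities between $A$-marginals. Exchanging $A$ and $B$ gives the versions for $B$-marginals.

**Step 1: Equal ratios.** Let $p_{ij}$, for $i,j\in\{0,1\}$, be $A$-marginals of existing members. Add four members $r_{ij}$ and the statements
$$r_{ij}(A)=p_{ij},\quad r_{10}(B|A)=r_{00}(B|A),\quad r_{i1}(A|B)=r_{i0}(A|B),\quad r_{1j}(B)=r_{0j}(B).$$
These give the $r_{ij}$ a common support, on which
$$\frac{r_{11}}{r_{10}}=\frac{r_{11}(B)}{r_{10}(B)}=\frac{r_{01}(B)}{r_{00}(B)}=\frac{r_{01}}{r_{00}}.$$
Hence $r_{11}=r_{01}\,p_{10}/p_{00}$. Summing over $B$, we find that the $p_{ij}$ have a common support and satisfy
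$$p_{11}/p_{01}=p_{10}/p_{00}.\tag{9}$$

Conversely, let strictly positive $p_{ij}$ satisfy (9), and first suppose $B$ is binary. Put $f=p_{01}/p_{00}$ and choose $0<g_0<\min f$ and $g_1>\max f$. Define
$$K(1|a)=1-K(0|a)=\frac{f(a)-g_0}{g_1-g_0},\qquad r_{ij}(a,b)=p_{i0}(a)K(b|a)\,(g_b)^j .$$
Since $\sum_bK(b|a)g_b=f(a)$, we have $r_{ij}(A)=p_{ij}$. The statements about conditionals are immediate. The $B$-marginal does not depend on $i$, because $K(b|a)$ is affine in $f(a)$ and $f$ has mean one under both $p_{00}$ and $p_{10}$. Any larger alphabet for $B$ is handled by splitting a letter in fixed positive proportions.

**Step 2: Products.** Let $p_1,\dots,p_n,q_1,\dots,q_n$ be $A$-marginals of existing members. Add members with $A$-marginals $c_1,\dots,c_n,h_0,\dots,h_{2n-1}$, and put $h_{2n}=h_0$. Use Step 1 to impose
$$h_j/h_{j-1}=c_j/q_j,\qquad h_{n+j}/h_{n+j-1}=p_j/c_j\qquad(1\le j\le n).\tag{10}$$
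All these marginals then have a common support, and multiplying the equations gives
$$\prod_{j=1}^np_j/q_j=1.\tag{11}$$

For the converse, let $\nu$ be the distribution of $n$ independent bits $D=(D_1,\dots,D_n)$, each equal to one with probability $1/(R+1)$. Suppose that $A=(A',D)$, $p_j=p_j'\otimes\nu$ and $q_j=q_j'\otimes\nu$. Here the $p_j',q_j'$ are strictly positive, do not depend on $R$, and satisfy (11). We claim that (10) has a strictly positive solution for all large $R$.

The function $u_j(d)=R^{2d_j-1}$ has mean one under $\nu$, so $c_j=p_ju_j$ is a distribution. For a positive function $\tau$ and $0\le j\le n$, put
$$h_j(a',d)=\tau(d)\prod_{i\le j}\frac{p_i'(a')}{q_i'(a')}\,u_i(d),\qquad h_{n+j}(a',d)=\tau(d)\prod_{i>j}u_i(d).$$
By (11) the two expressions for $h_n$ agree. Also $h_{2n}=h_0$, and (10) holds.

It remains to normalise $h_0,\dots,h_{2n-1}$. This amounts to equations
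$$\sum_d\tau(d)\prod_iu_i(d)^{e_i}=z_e$$
for $2n$ distinct strings $e\in\{0,1\}^n$, with positive numbers $z_e$ that do not depend on $R$. Set $z_e=1$ for the other strings, and substitute $\tau(d)=R^{-\sum_id_i}\tau'(d)$. The coefficient of $\tau'(d)$ becomes $R^{-\operatorname{dist}(e,d)}$, where dist is the Hamming distance. This matrix tends to the identity as $R\to\infty$, so the solution is positive for large $R$.

**Step 3: Channels acting on unnormalised vectors.** For each equation in (2), take four members $r_0,\dots,r_3$ with
$$\begin{aligned}r_0(B|A)&=r_1(B|A),&\qquad r_1(A|B)&=r_2(A|B),\\ r_2(B|A)&=r_3(B|A),&\qquad r_3(A|B)&=r_0(A|B).\end{aligned}\tag{12}$$
Pairing the factors in two ways shows that, on their common support,
$$\frac{r_1r_3}{r_0r_2}=\frac{r_1(A)r_3(A)}{r_0(A)r_2(A)}=\frac{r_1(B)r_3(B)}{r_0(B)r_2(B)}.$$
The unnormalised measure $r_1r_3/r_2$ therefore has the same two conditionals as $r_0$, and its marginals are
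$$\frac{r_1(A)r_3(A)}{r_2(A)}\qquad\text{and}\qquad\frac{r_1(B)r_3(B)}{r_2(B)}.\tag{13}$$
In particular, $r_0(B|A)$ maps the first vector in (13) to the second, and $r_0(A|B)$ maps the second to the first. We let (13) represent the two vectors in the given equation of (2).

**Step 4: The set $\mathscr S$ and part 1.** The *main members* are those of Step 3, together with one member for each of $q,p,\mu_k',\mu_k''$. Each of these probability vectors is represented by the appropriate marginal of its member, with $P_0$ used for $q$ and $P_1$ for $p$.

Besides (12), require that the members $r_0$ belonging to the same $T_k$ share $P(B|A)$, and that those belonging to the same $T_k'$ share $P(A|B)$.

Each $m_i$ has one representation for every $k$, so add equations to (3) identifying these. Substitute the representations and clear the denominators of the exponents. Both sides of each equation have total degree one before clearing, so every equation takes the form (11), for $A$-marginals or for $B$-marginals. Pad with factors $r(A)/r(A)$ or $r(B)/r(B)$, so that every identity involves all main members and all have the same length $n$. Impose them using Step 2. This completes $\mathscr S$.

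In any family satisfying $\mathscr S$, the main members have a common $A$-support $\mathsf A$ and a common $B$-support $\mathsf B$. The representing vectors are positive on these sets. They satisfy (2) by Step 3 and (3) by Step 2. This proves part 1.

**Step 5: Part 2.** Take a solution of $\Sigma_\Pi$ with strictly positive channels. In each equation of (2), input and output have the same total mass $s>0$. Choose $\eta\in(0,1)$ smaller than all these masses, and an integer $n_0\ge2$ with $n_0(1-\eta)$ larger than all of them. On pairs $(C,C')\in\{1,\dots,n_0\}^2$, define
$$\omega_0(c,c')=(1-\eta)\,\delta_{cc'}/n_0+\eta/n_0^2 .$$
This distribution has uniform marginals.

Consider $\mathbb E[f(C)g(C')]/(\mathbb Ef(C)\,\mathbb Eg(C'))$ under $\omega_0$. It equals $\eta$ for indicators of different letters, and $n_0(1-\eta)+\eta$ for indicators of the same letter. By continuity, each mass $s$ is attained by some strictly positive $f,g$. For these functions, let $\omega_1,\omega_2,\omega_3$ be the distributions proportional to $\omega_0f$, $\omega_0fg$ and $\omega_0g$. Then $\omega_1\omega_3/\omega_2=s\,\omega_0$.

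Let $A=(A_0,C,D)$ and $B=(B_0,C',D')$, with $A_0\in\mathsf A$ and $B_0\in\mathsf B$. For each equation of (2), let $\rho$ be the joint distribution of $(A_0,B_0)$ obtained by sending the normalised input through the channel. Set
$$r_j=\rho\otimes\omega_j\otimes\nu\otimes\nu\qquad(j=0,1,2,3).$$
These members are strictly positive and satisfy (12). The members $r_0$ belonging to the same channel share the required conditional.

The representations (13) equal the original vectors tensored with the uniform distribution on $C$ or $C'$ and with $\nu$. Represent $q,p,\mu_k',\mu_k''$ in the same way, using product distributions in which $D$ and $D'$ are independent of everything else and have distribution $\nu$. By homogeneity, all the identities (11) hold. For sufficiently large $R$, the converse parts of Steps 1 and 2 supply the remaining members. Finally, $p\ne q$ gives $P_1(A)\ne P_0(A)$. ∎

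### A.4. Proof of Theorem IV.2

*Necessity.* Order the observed nodes of an acyclic realisation so that causes precede their effects. Fix $R$ and a value for every node outside $R$. Let $f_S$ be the distribution of $R$ when the nodes in $S$ are set to these values.

By (F1), $f_S=f_{S_R}$. An absent relation with $R\subseteq Y$ gives $f_Z=f_{XZ}$. So $f_S$ is constant on each class of $\approx_R$, for every choice of values. By (F2), a present relation must therefore have $Z\not\approx_{YW}XZ$.

*Sufficiency.* Fix the order and one present relation. Put $R=YW$ and $y=\max R$. Give every node other than $y$ an independent uniform bit. Give every node before $y$ a second component, namely a variable $X_i$ of Lemma IV.4. In that lemma, let $Q_S$ describe a bit that is one with probability $\frac14$ if $S\cap R=\emptyset$ and $S\approx_RZ$, and is uniform otherwise. Let $y$ be the sum modulo two of $O$ and the bits of $R\setminus\{y\}$.

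This model is strictly positive and respects the order. Under an intervention on $S$, a disjoint set $Y'$ is uniformly distributed unless $R\subseteq Y'$ and $S\approx_RZ$. In that case it has one fixed distribution, in which the parity of the bits of $R$ is biased. By the definition of $\approx_R$, all relations marked absent are absent.

The set $W$ is always uniform, since $W\subsetneq R$. The parity of $R$ is biased under $\mathrm{do}(Z)$ but not under $\mathrm{do}(XZ)$. So the chosen relation is present.

Now take the independent product of these models over all present relations, so that each node becomes a tuple. The product is acyclic and realises the list.

*Complexity.* Given the order, $S\approx_RS'$ holds exactly when $S_R$ and $S_R'$ are equal or are connected by edges $\{Z_R,(XZ)_R\}$. There is one such edge for each absent relation with $R\subseteq Y$. This can be checked in polynomial time, so acyclic realisability is in NP.

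The betweenness problem asks for a linear order in which $b$ lies between $a$ and $c$ for each given triple $(a,b,c)$. It is NP-complete [21]. For each triple, mark "$b$ affects $\{a,c\}$" and "$\{a,c\}$ affects $b$" present, without requiring irreducibility. The criterion becomes $\min(a,c)<b<\max(a,c)$, which is betweenness. These lists always have a realisation, obtained by applying Lemma V.1 to the relations "$b$ affects $\{a,c\}$" and "$a$ affects $\{b\}$". ∎

### A.5. Proof of Lemma V.1

All nodes are bits. The latent variable selects a listed relation "$x$ affects $Y$" uniformly at random. It also selects bits $\Lambda_v$, for $v\in V$, uniformly subject to $\bigoplus_{v\in Y}\Lambda_v=0$. Every node $v$ equals $\Lambda_v$, except for one fixed $y\in Y$, which equals $\Lambda_y\oplus x$.

Intervene on $S$, and let $R$ be a non-empty set disjoint from $S$. Given the selected relation, the expectation of $(-1)^{\bigoplus_{v\in R}v}$ is

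- $1$ if $R=Y\cup\{x\}$;
- $(-1)^x$ if $R=Y$ and $x\in S$;
- $0$ otherwise.

Average over the selected relation. Enlarging $S$ from $Z$ to $XZ$ changes the expectation, for some intervention values, exactly when "$x$ affects $R$" is listed for some $x\in X$. These expectations for $R\subseteq Y'$ determine the distribution of $Y'$, which proves the first claim.

Conditions 1 and 2 are necessary for embeddability by definition. Suppose they hold, and let "$X$ affects $Y'$ given $\{\mathrm{do}(Z),W\}$" be an irreducible relation of the model above. By irreducibility and (F2), each $x\in X$ affects $Y'W$ given $\mathrm{do}(XZ\setminus\{x\})$. So some listed relation "$x$ affects $Y$" has $Y\subseteq Y'W$, and
$$\overline{\mathcal F}(Y'ZW)\subseteq\overline{\mathcal F}(Y)\subseteq\overline{\mathcal F}(x).$$
The embedding is therefore compatible. One node affects another only if that relation is listed, so it is also non-trivial. ∎

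## References

[1] J. Pearl, *Causality: Models, Reasoning and Inference*, 2nd ed. (Cambridge University Press, 2009).

[2] V. Vilasini and R. Colbeck, General framework for cyclic and fine-tuned causal models and their compatibility with space-time, Phys. Rev. A **106**, 032204 (2022), arXiv:2109.12128.

[3] V. Vilasini and R. Colbeck, Impossibility of superluminal signaling in Minkowski spacetime does not rule out causal loops, Phys. Rev. Lett. **129**, 110401 (2022).

[4] M. Grothus, *Compatibility of cyclic causal structures with spacetime in general theories with free interventions*, Master's thesis, ETH Zürich (2022), arXiv:2211.03593.

[5] M. Grothus and V. Vilasini, Impossibility of superluminal signalling rules out causal loops in conical spacetimes, arXiv:2606.20476.

[6] M. Grothus and V. Vilasini, Characterizing signalling: connections between causal inference and space-time geometry, Class. Quantum Grav. **43**, 105008 (2026), arXiv:2403.00916.

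[7] C. T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, arXiv:2205.11461.

[8] L. Kühne and G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

[9] S. Dube, Undecidable problems in fractal geometry, Complex Systems **7**, 423 (1993).

[10] N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly and J. Worrell, On the Monniaux problem in abstract interpretation, arXiv:1907.08257.

[11] V. D. Blondel and V. Canterini, Undecidable problems for probabilistic automata of fixed dimension, Theory Comput. Syst. **36**, 231 (2003).

[12] D. Monniaux, On the decidability of the existence of polyhedral invariants in transition systems, arXiv:1709.04382; The existence of polyhedral invariants is undecidable for linear systems, arXiv:2609.31146.

[13] E. Torgersen, *Comparison of Statistical Experiments* (Cambridge University Press, 1991).

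[14] P. Forré and J. M. Mooij, Markov properties for graphical models with cycles and latent variables, arXiv:1710.08775.

[15] K. Ruohonen, Reversible machines and Post's correspondence problem for biprefix morphisms, Elektron. Informationsverarb. Kybernet. **21**, 579 (1985).

[16] V. Halava and T. Harju, Undecidability of infinite Post correspondence problem for instances of size 9, RAIRO Theor. Inf. Appl. **40**, 551 (2006).

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry* (University of California Press, 1951).

[18] J. Henson, R. Lal and M. F. Pusey, Theory-independent limits on correlations from generalized Bayesian networks, New J. Phys. **16**, 113043 (2014).

[19] D. Galles and J. Pearl, Axioms of causal relevance, Artif. Intell. **97**, 9 (1997).

[20] M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, 1979), problem SP4.

[21] J. Opatrný, Total ordering problem, SIAM J. Comput. **8**, 111 (1979).
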